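# Beyond the First Emergence: A Square-Root Law for Label Influence in Commuting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

At the first feature emergence of a two-layer network initialized at scale $\epsilon$, linear label influence is accurate only for noise below $1/L$, where $L=\log(1/\epsilon)$. We determine the response above this scale, through arbitrarily many interacting transitions. The setting is squared-loss gradient flow on commuting models, which include diagonal linear networks of every depth.

A label change $e$ moves the training predictions by at most $\sqrt{10\|r_0\|\|e\|}+2\|e\|$ in root mean square over checkpoints, where $r_0$ is the initial residual. The constants do not depend on dimension, design, initialization or horizon.

The square root is attained by positive diagonal networks on every well-conditioned design with $p\le n$ features, under Gaussian label noise, bounded signal per feature and a fixed rescaled horizon. Perturbations of size $\sigma\gtrsim1/L$ then produce retraining variance of order $p\sigma$, rather than $p\sigma^2$. Beyond depth two, $L$ is a power of $1/\epsilon$.

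For these networks, with variance pooled over checkpoints, the exact derivative explains a fraction $O(1/(\sigma L))$ of it. Averaged over a growing range of noise scales, the best possible linear attribution explains **one half**, and the best polynomial of degree $d$ explains $1-\binom{2d}{d}4^{-d}$. Linearizing the integrated residual removes the obstruction: with a short replay of training, it reaches any prescribed relative accuracy outside a set of noise levels of bounded logarithmic length.

## 1 Introduction

Consider a model that acquires many features during training, and retrain it on slightly different labels. Each feature now arrives a little earlier or later. Its arrival changes the residual seen by the others, so features may change order, displace one another, or leave and return. We ask how far the trajectory can move, and how much of the movement an attribution method can predict.

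Anonymous (2027) identified the mechanism at a single transition. There the label Jacobian contains a rank-one timing term of size $L$, and linear influence fails once $\sigma L$ is of order one. That analysis fixes the dimension and looks inside one transition window. It reaches later transitions for diagonal networks when activations are strictly separated and no feature exits. It leaves open whether timing errors compound, whether they matter at an ordinary checkpoint of a large model, and whether better linear coefficients would repair them.

We answer these questions for diagonal networks with well-conditioned designs and noisy labels. The retraining variance, pooled over checkpoints, satisfies

$$V(\sigma)\asymp p\,\sigma,\qquad 1/L\lesssim\sigma\le1, \tag{1}$$

with constants independent of dimension, depth and initialization. The upper bound comes from a deterministic inequality valid for every commuting model and every design. It limits how far timing errors can compound. The lower bound shows that they still dominate the response on a fixed fraction of all checkpoints. Neither bound assumes anything about the order, separation or number of transitions.

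The exponent in (1) fixes what attribution can achieve. On average over noise scales, half of the variance is beyond the reach of every linear method, even one fitted to unlimited retraining runs. The remaining half can be recovered at most scales by linearizing a vector of training clocks and then letting the model train briefly.

All results concern gradient flow on commuting models, with one exception: Proposition 5 shows that one half is a ceiling for an abruptly acquired score in any architecture.

## 2 The counterfactual and its clock

Let $F(\theta)\in\mathbb R^n$ be the $C^2$ vector of training predictions. We run gradient flow on $\frac12\|F(\theta)-y\|^2$ from a fixed $\theta_0$. Write $F_t$ for the predictions, $r_t=y-F_t$ for the residual, and

$$z_t=\int_0^tr_s\,ds,\qquad \bar F_t=\frac1t\int_0^tF_s\,ds,\qquad \|f\|_T^2=\frac1T\int_0^T\|f_t\|^2dt.$$

We call $z_t$ the *clock* and $\bar F_t$ the *averaged predictor*.

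**Commuting models.** The model is *commuting* if there are an open convex set $\Omega\ni0$ in $\mathbb R^n$ and a $C^1$ map $\Theta$ on $\Omega$ with $\Theta(0)=\theta_0$ and $\partial_i\Theta=(\nabla F_i)\circ\Theta$. This is the integrated form of the condition of Li et al. (2022). The Jacobian of $F\circ\Theta$ is the tangent kernel, which is symmetric and positive semidefinite. Hence $F\circ\Theta=\nabla\Phi$ for a convex $C^2$ function $\Phi$, and training is $\theta_t=\Theta(z_t)$ with

$$\dot z_t=y-\nabla\Phi(z_t),\qquad z_0=0,\qquad F_t=\nabla\Phi(z_t). \tag{2}$$

We assume that training clocks remain in $\Omega$ for all time. This is automatic when $\Omega=\mathbb R^n$, as for matrix sensing with commuting measurements. It also holds for diagonal networks of any depth and design, because reaching $\partial\Omega$ would require a weight to diverge in finite time.

**Random label changes.** Let $\xi,Z\sim N(0,I_n)$ be independent, and put

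$$y=\mu+\xi,\qquad y^\sigma=\mu+\rho\,\xi+\sigma Z,\qquad \rho=\sqrt{1-\sigma^2}.$$

The perturbation redraws a fraction $\sigma^2$ of the noise variance and preserves the law of the labels.

**Optimal forecasts.** For a square-integrable function $f$ of the labels with values in a Hilbert space, define

$$U_d[f](\sigma)=\inf_P\mathbb E\|f(y^\sigma)-P_y(Z)\|^2,\qquad V=U_0,\qquad R_d^2=1-U_d/V.$$

Here $P_y$ is a polynomial of degree at most $d$ whose coefficients are arbitrary functions of the nominal labels $y$. Thus $V$ is the expected variance of retraining given $y$. The fraction $R_1^2$ bounds every forecast that is affine in the label change, including exact influence, Gauss–Newton approximations and linear datamodels.

When $f$ is omitted, it is the trajectory $(F_t)_{t\le T}$ with norm $\|\cdot\|_T$. The coefficients may then also vary with the checkpoint. We write $V_t=V[F_t]$, so that $V=\frac1T\int_0^TV_t\,dt$.

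## 3 A square-root law for the whole trajectory

**Theorem 1 (Square-root law).** *Let $z$ solve (2). Let $z'$ solve it with labels $y+e_t$, where $e$ is continuous in time, and put $F_t'=\nabla\Phi(z_t')$. For every $T>0$,*

$$\|F'-F\|_T\le\sqrt{10\,\|r_0\|\,\|e\|_T}+2\|e\|_T. \tag{3}$$

*Moreover, at every time,*

$$\|z_t'-z_t\|\le\int_0^t\|e_s\|\,ds,\qquad \|\bar F'_t-\bar F_t\|\le\frac2t\int_0^t\|e_s\|\,ds. \tag{4}$$

A constant $e$ is a label change. Deleting examples is the case in which $-e_t$ equals the held-out residual on the deleted examples and vanishes elsewhere. Suppose the initial and held-out residuals have bounded mean square. Then deleting a fraction $q$ of the data changes the predictions by $O(\sqrt q)$ in mean square per example and checkpoint.

Averaging over checkpoints cannot be avoided. At a single checkpoint, a change of size $1/L$ can already move the prediction by order one (Anonymous, 2027).

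**Proof mechanism.** The bounds (4) are the classical contraction of a convex flow. They control the clock, whereas predictions depend on its velocity, and $\nabla^2\Phi$ has no bound uniform in the initialization. We instead use two finite budgets. The velocity of one run can turn only by spending training loss. The velocities of two runs can otherwise disagree only by dissipating the distance between their clocks. Balancing these budgets gives the square root (Appendix A).

**Corollary 2 (A floor for linear attribution).** *For every commuting model with $V(1)>0$ and every $\sigma_0\in(0,1)$,*

$$\int_{\sigma_0}^1R_1^2(\sigma)\frac{d\sigma}\sigma\ \ge\ \frac12\log\frac1{\sigma_0}-\frac12\log\frac{45\,\mathbb E\|r_0\|^2}{V(1)}.$$

On average over many noise scales, the best linear forecast therefore explains at least half of the variance. This includes overparameterized designs.

**Rotating features.** The proofs for label changes use only (2). They therefore also cover the factorization $F=WW^\top$ of a fully observed symmetric target, started from $WW^\top=\epsilon I$. After rescaling time, that flow has the form (2) with $\Phi(z)=\epsilon\operatorname{tr}e^z$. The two targets need not share eigenvectors.

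## 4 Many transitions in a diagonal network

Let $F=Xa$, where $X\in\mathbb R^{n\times p}$ has columns $x_j$ and $a_j=w_j^N$ for a depth $N\ge2$. Initialize the weights positively with $a_j(0)=\epsilon<1$. Gradient flow gives $\dot a_j=N^2a_j^{2-2/N}x_j^\top r$. After rescaling time by a constant, $a_j=\psi(x_j^\top z)$, where

$$
\begin{aligned}
N=2:&\quad \psi(u)=e^{L(u-1)}, &&L=\log(1/\epsilon),\\
N\ge3:&\quad \psi(u)=\epsilon(1-u)^{-N/(N-2)}\quad(u<1), &&L=\epsilon^{-(N-2)/(2N-2)}.
\end{aligned}
$$

A feature emerges when $x_j^\top z$ approaches one. At depth two this is the coupled diagonal model of Anonymous (2027), up to normalization.

Fix a horizon $T>0$ in these units and a number $\Lambda\ge1$. We assume

$$\Lambda^{-1}I\preceq G:=X^\top X\preceq\Lambda I,\qquad \|\mu\|^2\le\Lambda p,\qquad L\ge2. \tag{H}$$

The design is deterministic, and its correlations may have either sign. From now on, positive constants $c,C,C_0$ depend only on $\Lambda$ and $T$. The values of $c$ and $C$ may change between lines.

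**Theorem 3 (The square root is attained).** *Under (H), for $C_0/L\le\sigma\le1$,*

$$c\,p\,\sigma\le V(\sigma)\le C\,p\,\sigma. \tag{5}$$

*For each such $\sigma$, the same two bounds hold for $V_t(\sigma)$ on a set of checkpoints of measure at least $cT$. They also hold for the realized change $\|F(y^\sigma)-F(y)\|_T^2$ with probability at least $1-C/(\sigma\sqrt p)$.*

The last two statements show that (5) is not produced by rare checkpoints or, when $p\sigma^2$ is large, by rare datasets. With fixed features, the corresponding variance is at most $p\sigma^2$.

**Proof mechanism.** We never construct the sequence of saddles. For each feature there is a label direction that changes its correlation with the labels and no other feature's. Moving by $\sigma$ in that direction advances the feature enough to separate its two emergence windows. The other features cannot compensate before this one has accumulated mass of order $\sigma$. Windows belonging to well-separated labels are then disjoint, so most have length $O(\sigma)$. Mass of order $\sigma$ in so short a window forces a squared response of order $\sigma$ (Appendix C).

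**An explicit instance.** When $G=I$ and $\epsilon\to0$, the coefficient $a_j(t)$ becomes the step $b_j\mathbf 1\{tb_j>1\}$, where $b_j=x_j^\top y$. A unit step shifted in time by a Gaussian of standard deviation $\sigma$ has time-integrated variance $\sigma/\sqrt\pi$. Its best linear approximation accounts for $\sigma/(2\sqrt\pi)$. The next theorem shows that this ratio survives the interactions between features, on average over scales.

## 5 What the exponent implies for attribution

Let $R^2_{\rm exact}$ be the fraction of $V$ explained by exact linear influence, $\sigma D_yF_t(y)Z$. We allow it the optimal intercept and the optimal overall scalar multiplier.

**Theorem 4 (The one-half law).** *Assume (H). Let $C_0/L\le\sigma_0<\sigma_1\le1$ and $\ell=\log(\sigma_1/\sigma_0)$.*

*(a) The best linear forecast satisfies*

$$\left|\frac1\ell\int_{\sigma_0}^{\sigma_1}R_1^2(\sigma)\frac{d\sigma}\sigma-\frac12\right|\le\frac C\ell.$$

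*(b) Let $\nu$ be the probability measure on $[\sigma_0,\sigma_1]$ with density proportional to $V(\sigma)/\sigma^2$. By (5), it is within constant factors of the log-uniform measure. For every $d\ge1$,*

$$\left|\int R_d^2\,d\nu-\left(1-\binom{2d}d4^{-d}\right)\right|\le\frac C\ell.$$

*(c) For each $d$ there are $c_d,C_d>0$, depending only on $d,\Lambda,T$, such that $R_d^2(\sigma)\le1-c_d$ at every $\sigma\in[C_d/L,1]$.*

*(d) At every $\sigma\in[C_0/L,1]$, we have $R^2_{\rm exact}(\sigma)\le C/(\sigma L)$.*

The limiting fractions in (b) are $1/2,\,5/8,\,11/16,\ldots$. They do not depend on the design, signal, depth or horizon. The unexplained part decays only as $(\pi d)^{-1/2}$.

**Two different failures.** Part (d) concerns the choice of linear coefficients. The exact derivative responds to features that are in transition at the checkpoint, while a finite perturbation reaches a much larger set. Better coefficients raise the explained fraction from almost zero to one half. Parts (a)–(c) concern the form of the forecast, and no choice of coefficients changes them.

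**Could another architecture do better?** Not for a score that is acquired abruptly and whose acquisition depends on the label noise.

**Proposition 5 (A ceiling for any learner).** *Let $f:\mathbb R^n\to[0,1]$ be any measurable function of the labels. Suppose $f(y)$ takes each of the values $0$ and $1$ with probability at least $\beta>0$, and lies strictly between them with probability at most $1/L$. Then, for $6/(\beta^2L)\le\sigma_0<1$,*

$$\int_{\sigma_0}^1R_1^2[f](\sigma)\frac{d\sigma}\sigma\le\frac12\log\frac1{\sigma_0}+\log\frac2\beta.$$

Corollary 2 and Proposition 5 have the same leading term. To this order, any number of interacting transitions in a commuting model is no harder to attribute linearly than one abrupt event.

## 6 Forecasting through the clock

By (4), the clock and the averaged predictor are Lipschitz in the labels uniformly in the initialization. This makes them the natural objects to linearize.

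Fix an integer $k\ge2$, and put $t_i=iT/k$ and $m=k^3$. The *clock forecast* $\widehat F$ has three steps.

1. Train on $m$ pilot label sets $y^{\sigma,1},\dots,y^{\sigma,m}$, drawn independently from the perturbation law given $y$. Store their clocks and clock Jacobians at the times $t_i$.
2. For a new perturbation $Z$, form
$$\tilde z_i=\frac1m\sum_{l=1}^m\left\{z_{t_i}(y^{\sigma,l})+\sigma D_yz_{t_i}(y^{\sigma,l})Z\right\},\qquad \hat z_i=\left(1-\frac{\sigma}{\sqrt m}\right)\Pi\tilde z_i.$$
Here $\Pi$ is the projection onto $\overline\Omega$, so $\hat z_i\in\Omega$.
3. For $t\in[t_{i+1},t_{i+2})$, start the network with clock $\hat z_i$ and train on $y^\sigma$ for time $t-t_i$. For $t<t_1$, train from initialization.

A query at one checkpoint replays at most a fraction $2/k$ of the horizon.

**Theorem 6 (Linearity is restored in the clock).** *Assume (H) and $L\ge C_0$.*

*(a) The averaged predictor satisfies*

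$$\int_0^1\left(1-R_1^2[\bar F](\sigma)\right)\frac{d\sigma}\sigma\le C.$$

*(b) For all $\sigma\in[C_0/L,1]$ outside a set of $d\sigma/\sigma$-measure at most $k^3/2$,*

$$\mathbb E\|\widehat F-F(y^\sigma)\|_T^2\le\frac Ck\,V(\sigma).$$

For the unaveraged trajectory, the integral in (a) is at least $\frac12\log L-C$ by Theorem 4. Averaging checkpoints therefore removes a divergent amount of nonlinearity.

In (b), the number of pilot runs needed for a given accuracy is independent of dimension and initialization. Each pilot does require a full label Jacobian. The guarantee is informative when $\log L$ is large compared with $k^3$.

## 7 Relation to earlier work and scope

The timing mechanism, the scale $1/L$, and the idea of forecasting through a clock are due to Anonymous (2027). That work treats the first emergence of nonlinear two-layer networks, which our main theorems do not cover. Our results hold across all transitions, are uniform in dimension, and constrain every polynomial forecast.

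The mirror-flow description of commuting models comes from Gunasekar et al. (2017), Woodworth et al. (2020) and Li et al. (2022). Pesme & Flammarion (2023) describe the nominal saddle-to-saddle limit of diagonal networks, and Berthier (2025) relates their time-averaged trajectory to the lasso path. Nam et al. (2024) use a diagonal network as a solvable model of emergence and scaling laws.

Contraction of convex flows is classical (Brézis, 1973). Lemma 7 belongs to the family of half-order velocity estimates used in their regularity theory and time discretization (Rulla, 1996; Savaré, 1996). For spectral projections, a square-root bound after averaging over the threshold goes back to Connes (1976). General nonconvex stability bounds deteriorate with curvature and training time (Hardt et al., 2016; Chen et al., 2025), while (3) involves neither.

Influence functions (Koh & Liang, 2017), datamodels (Ilyas et al., 2022) and exact metagradients (Ilyas & Engstrom, 2025) give linear forecasts. Gunn (2026) uses Taylor polynomials under an assumption that their coefficients decay. These methods usually perturb example weights, whereas our lower bounds concern labels. Cui (2026) gives high-dimensional asymptotics of influence for M-estimators.

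Saunshi et al. (2023) introduced harmonic analysis and noise stability to the study of datamodels. Appendix B uses the same tools, conditionally on the nominal labels. Square-root noise sensitivity is familiar from the majority function (O'Donnell, 2014), and the proof of Proposition 5 uses the rotation argument of Kindler & O'Donnell (2012). Theorem 6 rests on a Gaussian form of the principle that Lipschitz maps are nearly affine at most scales (Dorronsoro, 1985).

## 8 Discussion

In the diagonal networks studied here, timing dominates the label response across the whole range $1/L\ll\sigma\ll1$. It also obeys a simple law, and that law sets the quality of linear attribution without reference to the design. An attribution method can accept the resulting ceiling, target an averaged predictor, or work in the clock.

Several restrictions remain. The constant one half is proved on average over noise scales, with error of order $1/\log L$ over the full range. At individual scales we prove Theorem 3 and Theorem 4(c,d). The lower bound needs a well-conditioned design and hence $p\le n$. Beyond depth two, we do not claim that $1/L$ is the sharp threshold. Discrete updates and other losses are not treated.

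Finally, (3) cannot hold for all architectures with a horizon-free constant, because it fails when nearby labels lead to distinct local minima with different predictions. Whether it holds on average over labels for multilayer perceptrons is open.

## A Proof of the square-root law

Put $\Psi(z)=\Phi(z)-\langle y,z\rangle$, so that $r_t=-\nabla\Psi(z_t)$. Along the flow,

$$\frac d{dt}\Psi(z_t)=-\|r_t\|^2,\qquad \frac d{dt}\|r_t\|^2=-2r_t^\top\nabla^2\Phi(z_t)r_t\le0.$$

**Lemma 7 (Velocity comparison).** *Let $z$ solve $\dot z=-\nabla\Psi(z)$ on $[t,t+\delta]$, with $\delta>0$. For $\zeta\in\Omega$, put $v=-\nabla\Psi(\zeta)$ and $M=\langle r_t-v,\zeta-z_t\rangle\ge0$. Then*

$$\frac1\delta\int_t^{t+\delta}\|r_s-v\|^2ds\le\frac{2M}\delta+\|v\|^2-\|r_{t+\delta}\|^2, \tag{6}$$

$$\|r_t-v\|^2\le\frac{4M}\delta+2\|v\|^2+2\|r_t\|^2-4\|r_{t+\delta}\|^2. \tag{7}$$

*Proof.* Convexity gives

$$\Psi(z_{t+\delta})\ge\Psi(\zeta)-\langle v,z_{t+\delta}-\zeta\rangle,\qquad \Psi(\zeta)\ge\Psi(z_t)-\langle r_t,\zeta-z_t\rangle.$$

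Add these inequalities, and use $\Psi(z_t)-\Psi(z_{t+\delta})=\int_t^{t+\delta}\|r_s\|^2ds$ and $z_{t+\delta}-z_t=\int_t^{t+\delta}r_s\,ds$. This gives

$$\int_t^{t+\delta}\langle r_s,r_s-v\rangle\,ds\le M.$$

Since $2\langle r_s,r_s-v\rangle=\|r_s-v\|^2+\|r_s\|^2-\|v\|^2$ and $\|r_s\|\ge\|r_{t+\delta}\|$, we obtain (6).

For (7), average $\|r_t-v\|^2\le2\|r_s-v\|^2+2\|r_s-r_t\|^2$ over $s$. Bound the first term by (6), and the second by (6) with $\zeta=z_t$. ∎

**Proof of Theorem 1.** Write $w=z'-z$, $\Delta=F'-F$ and $v_t=y-F'_t=r_t-\Delta_t$. Put $M_t=\langle\Delta_t,w_t\rangle\ge0$ and $E=\|e\|_T$. Since $\dot w=e-\Delta$,

$$\frac12\frac d{dt}\|w_t\|^2+M_t=\langle e_t,w_t\rangle. \tag{8}$$

Dropping $M_t$ gives $\|w_t\|\le\int_0^t\|e_s\|ds$. The identity $\int_0^t\Delta_s\,ds=\int_0^te_s\,ds-w_t$ completes (4). Integrating (8) then yields

$$\int_0^TM_t\,dt\le\frac12\left(\int_0^T\|e_t\|dt\right)^2\le\frac{T^2E^2}2.$$

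Apply (7) with $\zeta=z'_t$ and integrate. Because $\int_0^T(\|r_t\|^2-\|r_{t+\delta}\|^2)dt\le\delta\|r_0\|^2$,

$$T\|\Delta\|_T^2\le\frac{2T^2E^2}\delta+4\delta\|r_0\|^2+2\int_0^T(\|v_t\|^2-\|r_t\|^2)\,dt. \tag{9}$$

Along the perturbed run, $\frac d{dt}\Psi(z'_t)=-\|v_t\|^2-\langle v_t,e_t\rangle$. The last integral in (9) therefore equals

$$\Psi(z_T)-\Psi(z'_T)-\int_0^T\langle v_t,e_t\rangle\,dt.$$

By convexity, $\Psi(z_T)-\Psi(z_T')\le\langle r_T,w_T\rangle\le T\|r_0\|E$. By Cauchy–Schwarz, the remaining term is at most $T(\|r_0\|+\|\Delta\|_T)E$.

Take $\delta=TE/\|r_0\|$, passing to a limit if either quantity vanishes. Then (9) becomes

$$\|\Delta\|_T^2\le10\|r_0\|E+2E\|\Delta\|_T.$$

For nonnegative numbers, $x^2\le a+bx$ implies $x\le\sqrt a+b$. This proves (3). ∎

## B Explained variance and the noise scale

**Lemma 8.** *Let $W_k$ be the squared norm of the degree-$k$ Hermite component of $\xi\mapsto f(\mu+\xi)$. Then*

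$$U_d(\sigma)=\sum_kW_k\,\mathbb P\{\mathrm{Bin}(k,\sigma^2)>d\}. \tag{10}$$

*In particular, each $U_d$ is nondecreasing, $V(\sigma)=\sum_kW_k(1-\rho^{2k})$, and for $d\ge1$,*

$$\sigma U_{d-1}'(\sigma)=2d\,\{U_{d-1}(\sigma)-U_d(\sigma)\}. \tag{11}$$

*Proof.* The orthonormal Hermite polynomials satisfy

$$h_k(\rho x+\sigma x')=\sum_{i=0}^k\binom ki^{1/2}\rho^{k-i}\sigma^i\,h_{k-i}(x)h_i(x').$$

Apply this in each coordinate. Distinct multi-indices of $f$ produce disjoint families of basis functions of $(\xi,Z)$. A basis function of total degree $k$ places a fraction $\mathbb P\{\mathrm{Bin}(k,\sigma^2)=i\}$ of its squared norm at degree $i$ in $Z$. The optimal forecast retains exactly the terms with $i\le d$, which proves (10).

Next, $s\,\partial_s\mathbb P\{\mathrm{Bin}(k,s)\ge d\}=d\,\mathbb P\{\mathrm{Bin}(k,s)=d\}$. This is bounded uniformly in $k$, so (10) may be differentiated termwise. That gives (11). ∎

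For nonconstant $f$, the case $d=1$ reads $R_1^2=\sigma V'/(2V)$. Hence

$$\int_{\sigma_0}^{\sigma_1}R_1^2\frac{d\sigma}\sigma=\frac12\log\frac{V(\sigma_1)}{V(\sigma_0)}. \tag{12}$$

Suppose also that $f$ has a square-integrable derivative. As $\sigma\downarrow0$, the ratio $V(\sigma)/\sigma^2$ increases to

$$\mathcal D[f]:=\sum_kkW_k=\mathbb E\|D_yf\|_{\rm HS}^2.$$

By (11), $(V/\sigma^2)'=-2U_1/\sigma^3$. We obtain

$$\int_0^1\frac{U_1}{\sigma^2}\frac{d\sigma}\sigma\le\frac{\mathcal D[f]}2,\qquad \int_0^1(1-R_1^2)\frac{d\sigma}\sigma=\frac12\log\frac{\mathcal D[f]}{V(1)}. \tag{13}$$

**Proof of Corollary 2.** For $e=y^\sigma-y$ we have $\mathbb E\|e\|^2=2(1-\rho)n\le2\sigma^2n$. Also $\mathbb E\|r_0\|^2\ge n$. Squaring (3) and applying Cauchy–Schwarz gives

$$V(\sigma)\le\mathbb E\|F(y^\sigma)-F(y)\|_T^2\le20\,\mathbb E[\|r_0\|\|e\|]+8\,\mathbb E\|e\|^2\le45\,\sigma\,\mathbb E\|r_0\|^2. \tag{14}$$

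Insert this in (12) with $\sigma_1=1$. ∎

**Proof of Proposition 5.** Put $m=\lceil2/\sigma_0\rceil\le3/\sigma_0$ and $\vartheta=\pi/(2m)$. For $0\le i\le m$, let

$$f_i=f(\mu+\xi\cos i\vartheta+Z\sin i\vartheta).$$

The endpoints are independent. With probability at least $2\beta^2$, exactly one of $f_0,f_m$ equals one. All consecutive pairs have the same law, so exactly one of $f_0,f_1$ equals one with probability at least $2\beta^2/m$. On that event $|f_0-f_1|=1$, except with probability at most $2/L$.

Since $\cos\vartheta\ge1-\sigma_0^2$,

$$V[f](\sigma_0)\ge\sum_kW_k(1-\cos^k\vartheta)=\frac12\mathbb E(f_0-f_1)^2\ge\frac{\beta^2\sigma_0}3-\frac1L\ge\frac{\beta^2\sigma_0}6.$$

Now use $V[f](1)\le1/4$ in (12). ∎

## C The response of a correlated diagonal network

Predictions depend on the labels and clock only through their projections onto the column space of $X$. The other label coordinates are independent noise and do not help a forecast. We therefore take $n=p$ in the remaining appendices.

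Put $b=X^\top y$ and $u=X^\top z$. Then

$$\dot u=b-Ga,\qquad a_j=\psi(u_j),\qquad u(0)=0.$$

Under (H), $\mathbb E\|r_0\|^2\le Cp$. Moreover $\|\dot u\|\le\sqrt\Lambda\|r_0\|$ and $\|a\|\le\sqrt\Lambda(\|y\|+\|r_0\|)$. Hence

$$\mathbb E\int_0^T(\|\dot u\|^2+\|a\|^2)\,dt\le Cp. \tag{15}$$

The upper bound in (5) follows from (14). For the lower bound, we use only that $\psi$ is positive and increasing and that, on its domain,

$$\psi(u-1/L)\le\tfrac12\psi(u)+1/L,\qquad \psi(1/2)\le1/L,\qquad u\ge1\Rightarrow\psi(u)\ge1. \tag{16}$$

At depth two these follow from $e^{-1}<1/2$ and $Le^{-L/2}\le1$. At greater depth, $\psi(1-1/L)=1/L$. This gives the first two properties, since $L\ge2$, and the third is vacuous.

### C.1 Changing the drive of one feature

Fix $j$. Let $v_j$ be the unit vector orthogonal to all other columns with $\varsigma_j:=x_j^\top v_j>0$. Then $\varsigma_j^2=1/(G^{-1})_{jj}\in[\Lambda^{-1},\Lambda]$.

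Decompose $\xi=\gamma v_j+\xi^\perp$. The entries $b_i$ with $i\ne j$ depend only on $\xi^\perp$, while

$$b_j=m_j(\xi^\perp)+\varsigma_j\gamma$$

for an affine function $m_j$.

Fix $\xi^\perp$. Write $u(t,s)$ and $a(t,s)$ for the $j$th coordinates of the full solution when $b_j=s$. Put $B(t,s)=\int_0^ta(t',s)\,dt'$.

**Lemma 9.** *For $s'>s$,*

$$|u(t,s')-u(t,s)|\le\Lambda(s'-s)t, \tag{17}$$

$$|u(t,s')-u(t,s)-(s'-s)t|\le\Lambda\{B(t,s)+B(t,s')\}. \tag{18}$$

*Proof.* Use the norm $\|w\|_*^2=w^\top G^{-1}w$. It satisfies $|w_j|\le\sqrt\Lambda\|w\|_*$ and $\|\mathbf e_j\|_*\le\sqrt\Lambda$, where $\mathbf e_j$ is the coordinate vector. Let $\Delta u,\Delta a\in\mathbb R^p$ be the differences between the two full solutions. Monotonicity gives $\Delta u_i\Delta a_i\ge0$ for every $i$. Therefore

$$\frac12\frac d{dt}\|\Delta u\|_*^2\le(s'-s)\|\mathbf e_j\|_*\|\Delta u\|_*,$$

which proves (17).

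Next put $w=\Delta u-(s'-s)t\,\mathbf e_j$. Then $\dot w=-G\Delta a$, and $w_i=\Delta u_i$ for $i\ne j$. Thus

$$\frac12\frac d{dt}\|w\|_*^2=-w^\top\Delta a\le|w_j||\Delta a_j|\le\sqrt\Lambda\,\|w\|_*|\Delta a_j|.$$

It follows that $|w_j(t)|\le\Lambda\int_0^t|\Delta a_j|$, which implies (18). ∎

### C.2 A range of labels on which the feature emerges

By (15) and Markov's inequality, there is a constant $K_1$ such that the expected number of indices satisfying

$$(b_j-m_j)^2+\int_0^T(\dot u_j^2+a_j^2)\,dt\le K_1^2 \tag{19}$$

is at least $p/2$. Call $\xi^\perp$ *good for $j$* if (19) holds for some value $s_0$ of $b_j$. This is a closed condition, and

$$\sum_j\mathbb P(\xi^\perp\text{ is good for }j)\ge p/2. \tag{20}$$

For good $\xi^\perp$, Cauchy–Schwarz gives

$$|s_0-m_j|\le K_1,\qquad |u(t,s_0)|\le K_1\sqrt t\quad(t\le T),\qquad B(T,s_0)\le K_1\sqrt T.$$

Choose a constant $K_2$ with $K_2T/2\ge1+(1+\Lambda)K_1\sqrt T+\Lambda T/2$, and set

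$$J=m_j+K_1+K_2+[0,2].$$

Every $s\in J$ satisfies $K_2\le s-s_0\le K_2+2K_1+2$.

*The feature starts dormant.* By (17), there is a constant $t_*\in(0,T]$ such that $u(t,s)\le1/2$ for $t\le t_*$ and $s\in J$. Hence

$$a(t,s)\le1/L\qquad(t\le t_*,\ s\in J). \tag{21}$$

*The feature emerges before $T$.* We claim that

$$B(T,s)\ge T/2\qquad(s\in J). \tag{22}$$

Otherwise (18) gives, throughout $[T/2,T]$,

$$u(t,s)\ge-K_1\sqrt T+K_2T/2-\Lambda(K_1\sqrt T+T/2)\ge1.$$

This is impossible for $N\ge3$. For $N=2$ it forces $a(t,s)\ge1$ on that interval, again a contradiction.

### C.3 Emergence windows are disjoint

Put $h=\sigma/2$ and $\eta=ht_*/(4\Lambda)<T/2$. Choose $C_0\ge2$ so large that $\sigma\ge C_0/L$ implies

$$ht_*/2\ge1/L,\qquad T/L\le\eta/16.$$

For good $\xi^\perp$ and $s\in J$, define the window

$$I(s)=\{t\in[0,T]:3\eta/4\le B(t,s)\le\eta\}.$$

By (22), $\int_{I(s)}a(t,s)\,dt=\eta/4$.

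**Lemma 10.** *If $s,s'\in J$ and $s'-s\ge h$, then $I(s)$ and $I(s')$ are disjoint, and*

$$\int_{I(s')}\{a(t,s')-a(t,s)\}\,dt\ge\eta/16.$$

*Proof.* Let $\tau$ be the first time at which either $B(\cdot,s)$ or $B(\cdot,s')$ reaches $\eta$. By (22), $\tau\le T$. For $t_*\le t\le\tau$, inequality (18) gives

$$u(t,s')-u(t,s)\ge ht_*-2\Lambda\eta=ht_*/2\ge1/L.$$

By (16) on this interval, and by (21) before it,

$$a(t,s)\le\tfrac12a(t,s')+1/L\qquad(0\le t\le\tau). \tag{23}$$

Integration yields $B(\tau,s)\le\eta/2+T/L<3\eta/4$. So it is $B(\cdot,s')$ that reaches $\eta$ at time $\tau$. The window $I(s')$ ends at $\tau$, and $I(s)$ begins strictly later.

Finally, (23) bounds the stated integral below by $\eta/8-T/L\ge\eta/16$. ∎

### C.4 From windows to variance

Let $\gamma'$ be an independent standard Gaussian, and put

$$S=m_j+\varsigma_j\gamma,\qquad S'=m_j+\varsigma_j(\rho\gamma+\sigma\gamma'),\qquad \Delta_j(t)=a(t,S')-a(t,S).$$

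Let $\mathcal A_j$ be the event that $\xi^\perp$ is good, $S$ lies in the left half of $J$, and $S'-S\in[\sigma/2,\sigma]$. On this event, Lemma 10 applies to $(S,S')$.

The condition on $S$ places $\gamma$ in an interval of length $1/\varsigma_j$ inside $[-C,C]$. Given $\gamma$, the last condition reads

$$\gamma'\in\frac{1-\rho}\sigma\,\gamma+\left[\frac1{2\varsigma_j},\frac1{\varsigma_j}\right],$$

and $(1-\rho)/\sigma\le1$. Thus $\mathcal A_j$ has conditional probability at least $c$ for every good $\xi^\perp$.

Let $\chi_j(t)$ be the indicator of $\mathcal A_j\cap\{t\in I(S')\}$. Lemma 10 and (20) imply

$$\int_0^T\sum_j\mathbb E[\chi_j(t)\Delta_j(t)]\,dt\ge cp\sigma.$$

For fixed $t$ and good $\xi^\perp$, disjointness shows that $\{s\in J:t\in I(s)\}$ has diameter at most $h$. The conditional density of $S'$ is at most $\sqrt\Lambda$. Hence $\sum_j\mathbb E\chi_j(t)\le Cp\sigma$ at every $t$. Applying Cauchy–Schwarz at each time gives

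$$\int_0^T\Big(\sum_j\mathbb E\Delta_j(t)^2\Big)^{1/2}dt\ge c\sqrt{p\sigma}. \tag{24}$$

It remains to compare this one-direction perturbation with the full one. Expand $a_j(t)$ in Hermite polynomials of $\xi$, with coefficients $\hat a_\alpha$, using an orthonormal basis whose first vector is $v_j$. Then

$$\frac12\mathbb E\Delta_j(t)^2=\sum_\alpha\hat a_\alpha^2(1-\rho^{\alpha_1})\le\sum_\alpha\hat a_\alpha^2(1-\rho^{2|\alpha|})=V[a_j(t)](\sigma).$$

Since $G\succeq\Lambda^{-1}I$, we have $\sum_jV[a_j(t)]\le\Lambda V_t$. Combining (24) and (14) now gives

$$\frac1T\int_0^T\sqrt{V_t}\,dt\ge c\sqrt{p\sigma},\qquad \frac1T\int_0^TV_t\,dt\le Cp\sigma.$$

Jensen's inequality proves (5). The Paley–Zygmund inequality, applied to $\sqrt{V_t}$ with $t$ uniform, gives $V_t\ge cp\sigma$ on a fixed fraction of checkpoints. For large enough $C$, Markov's inequality gives $V_t\le Cp\sigma$ on at least half of them.

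### C.5 Typical datasets

Let $\omega=(\xi,Z)$ and $H(\omega)=\|F(y^\sigma)-F(y)\|_T$. Both label vectors are 1-Lipschitz in $\omega$. Theorem 1 therefore gives

$$|H(\omega')-H(\omega)|\le C\sqrt{(\sqrt p+\|\omega\|)\,\|\omega'-\omega\|}+C\|\omega'-\omega\|.$$

Let $H_0$ be a median of $H$. Gaussian concentration states that the distance from $\omega$ to a set of measure at least $1/2$ exceeds $x$ with probability at most $e^{-x^2/2}$ (Ledoux, 2001). Apply this to the closed sets $\{H\le H_0\}$ and $\{H\ge H_0\}$. The preceding display and Cauchy–Schwarz yield $\mathbb E(H-H_0)^2\le C\sqrt p$.

By the triangle inequality in $L^2$, also $\mathbb E(H-\sqrt{\mathbb EH^2})^2\le C\sqrt p$. Equations (5) and (14) give $cp\sigma\le\mathbb EH^2\le Cp\sigma$. By Chebyshev's inequality, $H$ is within a factor two of $\sqrt{\mathbb EH^2}$ except with probability $C/(\sigma\sqrt p)$. This completes the proof of Theorem 3. ∎

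## D Proof of the one-half law

**(a)** Insert (5) in (12).

**(b)** Put $I_d=\int_{\sigma_0}^{\sigma_1}U_d(\sigma)\sigma^{-2}d\sigma$, so that $\int R_d^2\,d\nu=1-I_d/I_0$. By (11) and integration by parts,

$$2d(I_{d-1}-I_d)=\left[\frac{U_{d-1}(\sigma)}\sigma\right]_{\sigma_0}^{\sigma_1}+I_{d-1}.$$

Since $0\le U_{d-1}\le V\le Cp\sigma$,

$$\left|I_d-\left(1-\frac1{2d}\right)I_{d-1}\right|\le\frac{Cp}{2d}.$$

The numbers $\kappa_d=\binom{2d}d4^{-d}$ satisfy $\kappa_0=1$ and $\kappa_d=(1-\frac1{2d})\kappa_{d-1}$. Induction gives

$$|I_d-\kappa_dI_0|\le Cp, \tag{25}$$

with the same constant for all $d$. Divide by $I_0\ge cp\ell$.

**(c)** Apply (25) on $[\sigma/K,\sigma]$, where $K$ is chosen so that $c\kappa_d\log K\ge C+1$. This is allowed when $\sigma\ge KC_0/L$, and it gives $I_d\ge p$. Monotonicity of $U_d$ gives $I_d\le KU_d(\sigma)/\sigma$. Hence

$$U_d(\sigma)\ge p\sigma/K\ge V(\sigma)/(CK).$$

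**(d)** By (4), $\|D_yF_t\|_{\rm op}\le t\Lambda\max_j\psi'(u_j)$. For fixed $\epsilon$ this grows at most polynomially in $\|y\|$, so $\mathcal D[F]$ is finite. The forecast $\sigma D_yF(y)Z$ has conditional mean zero and second moment $\sigma^2\mathcal D[F]$.

Gaussian integration by parts in $Z$ shows that its covariance with $F(y^\sigma)$ is

$$\sigma^2\,\mathbb E\langle D_yF(y^\sigma),D_yF(y)\rangle=\sigma^2\sum_kk\rho^{k-1}W_k.$$

This lies in $[0,V(\sigma)]$, because $k\rho^{k-1}\le\sum_{i<k}\rho^{2i}$ by the arithmetic–geometric mean inequality. Optimizing the scalar multiplier gives

$$R^2_{\rm exact}\le\frac{V(\sigma)}{\sigma^2\mathcal D[F]}.$$

With $\sigma_*=C_0/L$, we have $\mathcal D[F]\ge V(\sigma_*)/\sigma_*^2\ge cpL$. Together with (5), this proves (d). ∎

## E Proofs for the clock forecast

**Proof of Theorem 6(a).** By (4), $\mathcal D[\bar F]\le4p$. In view of (13), it suffices to show that $V[\bar F](1)\ge cp$.

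Write $Y_t=t\bar F_t$. Inequality (6) with $\zeta=z_t$, followed by Jensen's inequality, gives

$$\left\|F_t-\frac{Y_{t+\delta}-Y_t}\delta\right\|^2\le\|r_t\|^2-\|r_{t+\delta}\|^2.$$

With $\operatorname{Var}$ denoting total variance, it follows that

$$\operatorname{Var}F_t\le2\,\mathbb E(\|r_t\|^2-\|r_{t+\delta}\|^2)+\frac4{\delta^2}(\operatorname{Var}Y_{t+\delta}+\operatorname{Var}Y_t).$$

Integrate over $[0,T-\delta]$, and use $\mathbb E\|F_t\|^2\le Cp$ on the remaining interval. Theorem 3 at $\sigma=1$ yields

$$cp\le V(1)\le Cp\delta+C\delta^{-2}V[\bar F](1).$$

A sufficiently small constant $\delta$ completes the proof. ∎

**Proof of Theorem 6(b).** *The clock estimate.* By (4), $\mathcal D[z_t]\le pT^2$ for $t\le T$. Define

$$\alpha(\sigma)=\frac1k\sum_{i=0}^{k-2}\frac{U_1[z_{t_i}](\sigma)}{pT^2\sigma^2}.$$

Equation (13) gives $\int_0^1\alpha\,d\sigma/\sigma\le1/2$. Hence $\alpha(\sigma)\le k^{-3}$ outside a set of measure at most $k^3/2$. Fix $\sigma\in[C_0/L,1]$ outside this set.

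By Gaussian integration by parts, the optimal affine forecast of $z_{t_i}(y^\sigma)$ is

$$\mathbb E[z_{t_i}(y^\sigma)\mid y]+\sigma\,\mathbb E[D_yz_{t_i}(y^\sigma)\mid y]\,Z.$$

Given $(y,Z)$, the vector $\tilde z_i$ is an unbiased estimate of this forecast. Its mean squared sampling error is at most

$$\frac{V[z_{t_i}](\sigma)+\sigma^2\mathcal D[z_{t_i}]}m\le\frac{2pT^2\sigma^2}m.$$

From here on, $z$, $F$ and $r$ refer to the run with labels $y^\sigma$. Projection onto $\overline\Omega$ does not increase the distance to $z_{t_i}$. The final shrinkage adds at most $\sigma\|z_{t_i}\|/\sqrt m\le\sigma T\|r_0\|/\sqrt m$. Therefore the errors $d_i=\|\hat z_i-z_{t_i}\|$ satisfy

$$\mathbb E\sum_id_i^2\le Cp\sigma^2/k^2. \tag{26}$$

*The replay.* Let $\hat z_t$ be the flow started from $\hat z_i$ at time $t_i$, with residual $\hat r_t$. It exists for all later times, because its residual is bounded and $G\succ0$. Put $M_t=\langle r_t-\hat r_t,\hat z_t-z_t\rangle\ge0$. Both runs use the same labels, so (8) gives

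$$\int_{t_i}^\infty M_t\,dt\le d_i^2/2.$$

Let $\delta=\sigma T/k$ and $t\ge t_{i+1}$, so that $t-\delta\ge t_i$. Apply (6) to the replay on $[t-\delta,t]$, with $\zeta=z_{t-\delta}$. Its left side is nonnegative, so

$$\|\hat r_t\|^2\le\|r_{t-\delta}\|^2+2M_{t-\delta}/\delta.$$

Insert this in (7), applied to the true run with $\zeta=\hat z_t$:

$$\|\hat r_t-r_t\|^2\le\frac{4(M_t+M_{t-\delta})}\delta+4(\|r_{t-\delta}\|^2-\|r_{t+\delta}\|^2).$$

Integrate over $[t_{i+1},t_{i+2})$ and sum over $i$. The residual terms telescope, and the forecast is exact before $t_1$. Thus

$$T\|\widehat F-F\|_T^2\le\frac4\delta\sum_id_i^2+8\delta\|r_0\|^2.$$

By (26), the expectation of the right side is at most $Cp\sigma/k$. The lower bound $V(\sigma)\ge cp\sigma$ completes the proof. ∎
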